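# Variational Bayes Free Energy of Linear Neural Networks and its Exact Dependence on the Number of Mixture Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the variational Bayes (VB) approach treats the layers of a linear neural network as independent, its free energy can exceed the Bayes free energy by a multiple of $\log n$, where $n$ is the number of samples. A mixture of $K$ such distributions recovers at most $\log K$ of this excess. In this paper, we determine how much it actually recovers. Assuming Gaussian noise, a Gaussian prior, and a fixed realizable true map, we obtain the optimal free energy with $K=\lceil n^\kappa\rceil$ components up to $O(\log\log n)$, for every $\kappa\ge0$ and for all depths, widths, and true ranks. Its coefficient is a convex, piecewise linear function of $\kappa$, given by an explicit linear program. The bound $\log K$ can be far from attainable. With constant width $d$, at least $d$ weight matrices, and a zero true map, the coefficients differ by $d(d-1)/4$, but the gap closes only at $\kappa=(d^3-d)/12$. For three-layer networks of true rank $r$, we also prove that allowing arbitrary log-concave components has the same effect on the coefficient as multiplying $K$ by $n^{r^2/4}$.

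## 1 Introduction

In an unidentifiable model, the Bayes free energy grows as a multiple of $\log n$, and the coefficient depends on the singularities of the set of true parameters [Watanabe, 2001]. For linear neural networks, this coefficient is known with three layers [Aoyagi and Watanabe, 2005] and at every depth [Aoyagi, 2024; Lehalleur and Rimányi, 2024].

The VB approach replaces the posterior distribution with a tractable one. Nakajima and Watanabe [2007] solved it for three-layer linear networks, assuming independence between layers and between hidden units. Their free energy coefficient is close to the Bayes one in some networks and well above it in others. Dropping the independence between hidden units does not change the solution in fully observed matrix factorization [Nakajima *et al.*, 2013]. A factorized distribution does attain the Bayes coefficient in coordinates that resolve the singularities, but such coordinates must first be found [Bhattacharya *et al.*, 2020; Wei and Lau, 2023].

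The classical improvement that keeps the original coordinates is to mix $K$ factorized distributions [Jaakkola and Jordan, 1998; Bishop *et al.*, 1998]. The gain is a mutual information, so it is at most $\log K$. Hence polynomially many components are needed to change the coefficient at all. To our knowledge, this bound and the Bayes free energy itself are the only limits known for such mixtures in linear networks. They do not tell us what a given number of components achieves.

We prove matching lower and upper bounds. Under the assumptions of Section 2, the results are the following.

1. For every linear network and every $\kappa\geq 0$, the coefficient attained by $n^\kappa$ layerwise independent components is the value of a finite linear program. The lower bound allows arbitrary distributions within each layer, and Gaussian components attain it.

2. For three layers, the graph of the coefficient is an explicit polygon joining the value of Nakajima and Watanabe to that of Aoyagi and Watanabe.

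3. We find the exact exponent $\kappa^*$ at which the Bayes coefficient is reached. It can exceed the exponent required by the $\log K$ bound by an arbitrarily large factor.

4. For three layers, allowing full-covariance Gaussian components, or any log-concave ones, only shifts the graph by $r^2/4$ along the $\kappa$ axis.

Sections 2 and 3 describe the model and the learning methods. Section 4 states the theorems, and Section 5 derives the first of them from five lemmas. Section 6 evaluates the formula. Sections 7 and 8 contain discussion and conclusions, and the appendices contain the remaining proofs.

## 2 Linear Neural Networks

Let $D\ge2$, and let $d_0,\dots,d_D$ be the widths of the layers. The parameter is $w=(W_1,\dots,W_D)$, where $W_k$ is a $d_k\times d_{k-1}$ matrix, and the model is

$$p(y|x,w)=\mathcal N(y;\,W_D\cdots W_1x,\,I).\tag{1}$$

The true distribution $q(y|x)$ belongs to the model and does not depend on $n$. Its map has rank $r$. The input satisfies $\langle xx^t\rangle=I$ and has finite fourth moments, where $\langle\cdot\rangle$ denotes expectation. The prior $\phi(w)$ is a nondegenerate normal distribution.

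Let $T=(T_1,\dots,T_{D-1})$ be invertible matrices acting on the hidden layers, and put $T_0=I$ and $T_D=I$. The transform

$$Tw=(T_kW_kT_{k-1}^{-1})_{k=1}^D\tag{2}$$

preserves both the map and any independence between layers.

## 3 Learning Methods

### 3.1 Bayes Estimation

Given $n$ independent samples $(x_i,y_i)$ and a trial density $\rho(w)$, define

$$\bar F(\rho)=\Big\langle\log\frac{\rho(w)}{\phi(w)}+\sum_{i=1}^n\log\frac{q(y_i|x_i)}{p(y_i|x_i,w)}\Big\rangle_\rho .\tag{3}$$

The posterior distribution minimizes Eq.(3) over all densities. The average of the minimum over the samples is the normalized Bayes free energy $F(n)$.

### 3.2 Variational Bayes Approach with Mixtures

We restrict the trial density to the form

$$\rho(w)=\sum_{i=1}^K m_i\prod_{k=1}^D\rho_{ik}(W_k),\qquad m_i\ge0,\quad\sum_i m_i=1.\tag{4}$$

The weights $m_i$ and the densities $\rho_{ik}$ are arbitrary and may depend on the samples. We denote by $\tilde F_K(n)$ the average over the samples of the infimum of Eq.(3) under this restriction. We define $\tilde F_K^{\rm lc}(n)$ in the same way for mixtures of $K$ log-concave densities of $w$, with no independence assumed.

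## 4 Free Energy

A *profile* is a sequence of integers $f=(f_0,\dots,f_D)$ with

$$0\le f_k\le d_k-r,\qquad f_0=d_0-r,\qquad f_D=0.$$

We always write $g_k=d_k-r-f_k$. A profile is *admissible* if, for each $1\le k\le D-1$,

$$f_k\le f_{k-1}\le g_{k+1}\qquad\text{or}\qquad g_k\le g_{k+1}<f_{k-1}.\tag{5}$$

Define

$$\Phi(f)=\sum_{k=1}^{D}(f_{k-1}+r)(g_k+r),\qquad \Gamma(f)=\sum_{k=1}^{D-1}(f_k+r)(g_k+r).\tag{6}$$

These differ from $\Phi_0=\sum_k f_{k-1}g_k$ and $\Gamma_0=\sum_k f_kg_k$ by constants independent of $f$.

To interpret Eq.(6), let $r$ units of layer $k$ carry the true signal, let $f_k$ units carry an arbitrary signal, and keep the other $g_k$ units silent. Then $\Phi$ counts the weights that must be fixed. The number $\Gamma$ counts the directions of Eq.(2) in which we will move this configuration to obtain further components.

**Theorem 1** *Under the assumptions of Section 2, fix $\kappa\ge0$ and let $K=\lceil n^\kappa\rceil$. Then*

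$$\tilde F_K(n)=\lambda(\kappa)\log n+O(\log\log n),$$

*where*

$$2\lambda(\kappa)=\min_\pi\ \max\big\{\langle\Phi\rangle_\pi-2\kappa,\ \langle\Phi-\Gamma\rangle_\pi\big\}\tag{7}$$

*and $\pi$ ranges over the probability distributions on the admissible profiles. Gaussian components attain this expansion. The Bayes free energy $F(n)$ has the same expansion with $2\lambda(\infty)=\min(\Phi-\Gamma)$, the minimum being over admissible profiles.*

(The proof is given in Section 5.)

Equation (7) is a linear program, so $\lambda$ is convex, non-increasing, and piecewise linear. It equals $\lambda(\infty)$ exactly when some $\pi$ supported on the minimizers of $\Phi-\Gamma$ has $\langle\Gamma\rangle_\pi\le2\kappa$. Since $\tilde F_K$ is monotone in $K$, we obtain the following.

**Corollary 1** *Let $2\kappa^*$ be the least value of $\Gamma$ among the admissible profiles that minimize $\Phi-\Gamma$. Then $\tilde F_{K(n)}(n)-F(n)=o(\log n)$ if and only if $\liminf_n\log K(n)/\log n\ge\kappa^*$.*

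**Theorem 2** *In the setting of Theorem 1, let $D=2$. Then*

$$\tilde F^{\rm lc}_K(n)=\lambda(\kappa+r^2/4)\log n+O(\log\log n),$$

*and full-covariance Gaussian components attain this expansion.*

(The proof is given in Appendix C.)

## 5 Theoretical Analysis

Put $\epsilon=n^{-1/2}$, $\eta=1/\log n$, and $\delta=\eta\log\log n$, with $n$ large. We write $A\lesssim B$ for $A\le(\log n)^{O(1)}B$. In each lemma, the powers of $\log n$ in the conclusion depend only on the network and on the powers in the hypothesis.

### 5.1 Reduction to a Deterministic Problem

Let $E=I_r\oplus0$ and $J=(I_r,0)^t$, with sizes determined by the context. Fixed invertible linear changes of $W_1$ and $W_D$ turn the true map into $E$ and preserve our families of densities. In these coordinates, put

$$V(w)=\|w\|^2+n\|W_D\cdots W_1-E\|^2,\qquad \mathcal J_c(\rho)=c\langle V\rangle_\rho-h(\rho),\tag{8}$$

where $h$ is the differential entropy. It suffices to prove the theorems for $\inf\mathcal J_c$, for every fixed $c>0$.

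Indeed, if $\rho$ does not depend on the samples, the average of Eq.(3) is at most $\mathcal J_c(\rho)+O(1)$ for a large $c$.

Conversely, let $\Delta$ be the error of the map. The sum in Eq.(3) is at least $\frac14\sum_i\|\Delta x_i\|^2-\chi$, where $\chi$ is the squared norm of the projection of the noise onto a subspace of dimension at most $d_0d_D$. Thus $\langle\chi\rangle\le d_0d_D$. With probability $1-O(1/n)$ we have $\sum_i x_ix_i^t\succeq nI/2$, and then $\bar F\ge\mathcal J_c-\chi-O(1)$ for a small $c$. Otherwise $\bar F\ge-\chi$, and this event has a negligible effect.

We will often use the maximum entropy bound

$$h(\rho)\le O\big(\log(2+\langle\|w\|^2\rangle_\rho)\big).\tag{9}$$

### 5.2 Cells

Call the first $r$ units of each layer *necessary* and the others *redundant*. A *type* $\alpha$ assigns an exponent $\alpha_u\in[0,1]$ to each redundant unit $u$. The exponent is $0$ in the input layer and $1$ in the output layer. Set

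$$(s_u,t_u)=\begin{cases}(\epsilon^{\alpha_u},\epsilon^{\alpha_u})&(u\text{ redundant}),\\(1,\epsilon)&(u\text{ necessary}),\end{cases}\qquad \omega_{uv}=\min(1,t_u/s_v).$$

For $\tau\in[0,1)$, let $f(\tau)$ be the profile that counts the redundant units with $\alpha_u\le\tau$. Put $\Phi(\alpha)=\int_0^1\Phi(f(\tau))d\tau$, and define $\Gamma(\alpha)$ and $\Phi_0(\alpha)$ likewise. Since $(a-b)_+$ is the length of $\{\tau:b\le\tau<a\}$,

$$\prod_{k=1}^D\ \prod_{u\in k,\,v\in k-1}\omega_{uv}=\epsilon^{\Phi(\alpha)},\qquad\prod_{k=1}^{D-1}\ \prod_{u,v\in k}\omega_{uv}=\epsilon^{\Gamma(\alpha)},\tag{10}$$

where $u\in k$ means that $u$ is a unit of layer $k$.

A matrix $X$ between two layers, possibly the same layer, is *$\alpha$-small* if $|X_{uv}|\lesssim\omega_{uv}$. Let $\mathcal B_\alpha$ be the box in which every $W_k-E$ is $\alpha$-small. Call $T$ *moderate* if $\|T_k^{\pm1}\|\lesssim1$. A *cell* of type $\alpha$ is a set $T\mathcal B_\alpha$ with moderate $T$. By Eq.(10), its volume is $\lesssim\epsilon^{\Phi(\alpha)}$.

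We use two elementary properties.

- **(P1)** Products of $\alpha$-small matrices with each other or with $E$ are $\alpha$-small. This holds because $t_v\le s_v$ implies $\omega_{uv}\omega_{vx}\le\omega_{ux}$.
- **(P2)** If $S_k-I$ is $\alpha$-small and $|\det S_k|\gtrsim1$, then $S_k^{-1}-I$ is $\alpha$-small, by (P1) and the Cayley–Hamilton theorem. Such an $S$ therefore maps $\mathcal B_\alpha$ into itself, after an increase of the power of $\log n$.

### 5.3 Lower Bound

**Lemma 1** *If the layers are independent under $\rho$, which may be a point mass, and $\langle V\rangle_\rho\lesssim1$, then some cell has $\rho$-probability at least $1-\eta$.*

**Lemma 2** *Every point of a cell of type $\alpha$ lies in a cell of some type $\alpha'$ with $\Phi(\alpha')\le\Phi(\alpha)+O(\delta)$ whose profile $f(\tau)$ is admissible for all $\tau$ outside a set of length $O(\delta)$.*

(The proofs are given in Appendix A.)

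**Lemma 3** *The union of all cells of type $\alpha$ has volume $\lesssim\epsilon^{\Phi(\alpha)-\Gamma(\alpha)}$.*

(Proof) Let $\mathcal U=\{S:|(S_k-I)_{uv}|\le\omega_{uv}/(2d_k)\}$. For moderate $T$, the set $T\mathcal U$ has volume $\gtrsim\epsilon^{\Gamma(\alpha)}$ and lies in a ball of radius $\lesssim1$ about the origin. A maximal disjoint family $\{T^{(i)}\mathcal U\}$ thus has $\lesssim\epsilon^{-\Gamma(\alpha)}$ members. Every moderate $T$ belongs to some $T^{(i)}\mathcal U\mathcal U^{-1}$. By (P2), its cell lies in an enlargement of $T^{(i)}\mathcal B_\alpha$ by a power of $\log n$. (Q.E.D.)

(Proof of the lower bound in Theorem 1) We may assume $\mathcal J_c(\rho)=O(\log n)$. Then $\langle V\rangle_\rho=O(\log n)$ by Eq.(9).

Draw a component $i$ and then a parameter $w$. Let $\mathcal G$ be the event that the component has $\langle V\rangle\le(\log n)^2$ and that $w$ lies in the cell given for it by Lemma 1. Markov's inequality gives $\Pr(\mathcal G^c)=O(\eta)$. Applying Eq.(9) conditionally on $\mathcal G^c$, we get

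$$h(\rho)\le\Pr(\mathcal G)\,h(w|\mathcal G)+O(\log\log n).$$

On $\mathcal G$, choose $\alpha'$ for $(i,w)$ by Lemma 2, and round its exponents to multiples of $1/\lceil\log n\rceil$. Rounding preserves the conclusions of that lemma and leaves $\lesssim1$ possible types.

A distribution on a set has entropy at most the logarithm of the volume of the set. Conditioning on $i$, which takes at most $K$ values, gives

$$h(\rho)\le\log K-\tfrac12\langle\Phi(\alpha')\rangle\log n+O(\log\log n),\tag{11}$$

where the average is conditional on $\mathcal G$. Conditioning on $\alpha'$ instead, and using Lemma 3, gives

$$h(\rho)\le-\tfrac12\langle\Phi(\alpha')-\Gamma(\alpha')\rangle\log n+O(\log\log n).\tag{12}$$

Let $\pi$ be the law of the profile of $\alpha'$ at a uniform $\tau$, conditioned on being admissible. Replacing the averages by those over $\pi$ changes them by $O(\delta)$. Equations (11) and (12) now give $\mathcal J_c(\rho)\ge\lambda(\kappa)\log n-O(\log\log n)$.

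For an unrestricted density, take $\mathcal G=\{V(w)\le(\log n)^2\}$ and apply Lemma 1 to the point mass at $w$. Equation (12) still holds, which proves the lower bound for $F(n)$. (Q.E.D.)

### 5.4 Upper Bound

**Lemma 4** *The minimum in Eq.(7) is attained by a distribution whose support is a chain in the coordinatewise order.*

**Lemma 5** *Fix a type $\alpha$ all of whose profiles $f(\tau)$ are admissible. There are a constant $\beta>0$ and a point $w^0$ with $(W_k^0-E)_{uv}=O(\omega_{uv})$ such that the box*

$$\mathcal B^0=\{w:|(W_k-W^0_k)_{uv}|\le\beta\omega_{uv}\}$$

*has at least a constant times $\epsilon^{-\Gamma(\alpha)}$ disjoint images $T\mathcal B^0$ with $\|T_k^{\pm1}\|=O(1)$.*

(The proofs are given in Appendix B.)

(Proof of the upper bound in Theorem 1) Take $\pi$ from Lemma 4. Give the $j$-th redundant unit of layer $k$ the exponent $\pi\{f:f_k<j\}$. Because the support is a chain, $f(\tau)$ has law $\pi$ when $\tau$ is uniform.

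Consider the normal distribution centered at $w^0$ with independent entries of standard deviations $\eta\,\omega_{uv}$. The inequality behind (P1) gives $\langle V\rangle=O(1)$. By Eq.(10), the entropy is $-\frac12\Phi(\alpha)\log n-O(\log\log n)$. The probability of falling outside $\mathcal B^0$ is $O(\eta^2)$.

Mix its images under $K'$ of the transforms in Lemma 5 with equal weights, where $K'$ is the smaller of $K$ and the number of those transforms. The mixture has the form of Eq.(4). The component can be identified from $w$ with error probability $O(\eta^2)$. By Fano's inequality, mixing therefore adds $\log K'-O(1)$ to the entropy. Hence

$$\mathcal J_c\le\tfrac12\big[\Phi(\alpha)-\min\{2\kappa,\Gamma(\alpha)\}\big]\log n+O(\log\log n),$$

and the coefficient on the right is $\lambda(\kappa)$. A large $\kappa$ gives the upper bound for $F(n)$. (Q.E.D.)

## 6 Theoretical Values

### 6.1 Three-Layer Networks

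Let $D=2$, $H=d_1$, $L=\max(d_0,d_2)$, and $l=\min(d_0,d_2)$. Index the profiles by $i=g_1+r$ if $d_0>d_2$, and by $i=f_1+r$ otherwise. Equation (5) says that $r\le i\le\min(H,l)$, and Eq.(6) becomes

$$\Phi_i=Li+l(H+r-i),\qquad\Gamma_i=i(H+r-i).$$

**Corollary 2** *Let $i^*$ be the smallest minimizer of $\Phi_i-\Gamma_i$ in this range. The graph of $2\lambda$ against $2\kappa$ is the polygon through*

$$(0,\Phi_r)\quad\text{and}\quad(\Gamma_i,\ \Phi_i-\Gamma_i),\qquad i=r,\dots,i^*,$$

*continued horizontally. In particular, $2\kappa^*=i^*(H+r-i^*)$.*

(Proof) The sequence $\Phi_i$ is affine and $\Gamma_i$ is concave. We may thus replace $\pi$ by a distribution on two adjacent integers with the same mean $x$. The first term in Eq.(7) is non-decreasing in $x$. The second decreases up to $x=i^*$, where it is smallest. The optimum is therefore the $x\in[r,i^*]$ at which $\langle\Gamma\rangle_\pi$ is closest to $2\kappa$. (Q.E.D.)

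The initial value $\Phi_r=r(L+l)+(H-r)l$ agrees with Theorem 2 of [Nakajima and Watanabe, 2007]. The slope is $-1$ up to $2\kappa=rH$. Between the vertices $i-1$ and $i$, it is

$$-1+\frac{L-l}{H+r+1-2i}.$$

When $L>l$, the $\log K$ bound is therefore tight to leading order if and only if $2\kappa\le rH$.

### 6.2 Deep Networks

**Corollary 3** *If all widths equal $d$, $r=0$, and $D\ge d$, then*

$$\lambda(0)-\lambda(\infty)=\frac{d(d-1)}4,\qquad\kappa^*=\frac{d^3-d}{12}.$$

(Proof) Every non-increasing profile is admissible. The function $\Phi$ is affine in each $f_k$, so it is minimized with every $f_k\in\{0,d\}$, and its minimum is $d^2$. Moreover,

$$\Phi-\Gamma=\frac{d^2}2+\frac12\sum_{k=1}^D(f_{k-1}-f_k)^2\ge\frac{d^2+d}{2}.$$

Equality holds exactly when every decrement is $0$ or $1$. Such a profile visits each of $1,\dots,d-1$, so the least value of $\Gamma$ among these profiles is $\sum_{i=1}^{d-1}i(d-i)=(d^3-d)/6$. (Q.E.D.)

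The ratio of $\kappa^*$ to the gap is $(d+1)/3$, which is unbounded. Table 1 gives examples. Its first three rows are settings from Figs. 3, 5, and 6 of [Nakajima and Watanabe, 2007].

**Table 1:** The exponent required by the $\log K$ bound, $\lambda(0)-\lambda(\infty)$, and the exact exponent $\kappa^*$.

| Widths | $r$ | $\lambda(0)$ | $\lambda(\infty)$ | $\lambda(0)-\lambda(\infty)$ | $\kappa^*$ |
|---|---|---|---|---|---|
| $(50,30,30)$ | 0 | 450 | 437.5 | 12.5 | 62.5 |
| $(80,80,80)$ | 0 | 3200 | 2400 | 800 | 800 |
| $(50,20,30)$ | 10 | 550 | 450 | 100 | 100 |
| all 10, $D\ge10$ | 0 | 50 | 27.5 | 22.5 | 82.5 |

## 7 Discussion

### 7.1 Features of the Optimal Mixture

Averaging a variational distribution over the symmetries of the likelihood is a known idea [Moore, 2016; Kurle *et al.*, 2022]. Theorem 1 shows that copies of one suitably chosen Gaussian are optimal to leading order among all mixtures of the form (4).

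In general, that Gaussian is not the best single component, which may have too few distinguishable copies. As $\kappa$ grows, the optimum moves to components with a larger cost $\Phi$ and more copies. This extra cost makes the gain smaller than $\log K$.

### 7.2 Relation to Quiver Representations

Lehalleur and Rimányi [2024] studied the set of true parameters through quiver representations. Two devices in our appendices also come from that subject, although we use none of its theorems. The functional in Appendix A.3 is modeled on the norm minimization of [Kempf and Ness, 1979; King, 1994]. The function $\Xi$ in Appendix B.1 is a combinatorial form of the generic extension dimension of [Schofield, 1992]. The passage to a chain in that appendix is the standard uncrossing argument for submodular functions.

## 8 Conclusions and Future Work

We have determined how far mixtures of layerwise independent distributions can lower the VB free energy of a linear network, and how many components they need to reach the Bayes coefficient. For three layers, we have done the same for log-concave components.

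Log-concave mixtures in deeper networks remain to be analyzed. Our theorems also do not determine the generalization error, which in the VB approach cannot be read off from the free energy [Nakajima and Watanabe, 2007].

## A Proofs of Lemmas 1 and 2

### A.1 Normal Form

We say that $w$ is in *normal form* if $W_k=(I_r\oplus Z_k)+R_k$ with $\|R_k\|\lesssim\epsilon$, where

- $R_k=0$ for $1<k<D$,
- $R_1$ is supported on the block of necessary rows and redundant columns, and
- $R_D$ is supported on the necessary columns.

*If $V(w)\lesssim1$, a moderate $T$ brings $w$ to normal form. If $w\in\mathcal B_\alpha$, we can also keep $Tw\in\mathcal B_\alpha$.*

To see this, put $P_k=W_k\cdots W_1J$ and $Q_k=J^tW_D\cdots W_{k+1}$ for each hidden layer. The matrix $A=Q_kP_k$ does not depend on $k$, and $\|A-I\|\lesssim\epsilon$. Let the columns of $U_k$ be an orthonormal basis of $\ker Q_k$, and set

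$$T_k^{-1}=(P_k,U_k),\qquad T_k=\begin{pmatrix}A^{-1}Q_k\\U_k^t(I-P_kA^{-1}Q_k)\end{pmatrix}.$$

This $T$ is moderate. The normal form follows from $W_kP_{k-1}=P_k$, $Q_kW_k=Q_{k-1}$, and $\|W_D\cdots W_1-E\|\lesssim\epsilon$.

If $w\in\mathcal B_\alpha$, write $Q_k=(Q_k',Q_k'')$ with $Q_k'$ square, and use instead the basis $U_k=\binom{-Q_k'^{-1}Q_k''}{I}$. By (P1), $T_k^{-1}-I$ is $\alpha$-small. The Schur complement of the lower right identity block of $T_k^{-1}$ differs from $I_r$ by $\lesssim\epsilon$, so the determinant tends to $1$ and (P2) applies.

### A.2 Proof of Lemma 1

By independence and Jensen's inequality, $V(\langle w\rangle)\le\langle V\rangle$. We may thus assume that $\langle w\rangle$ is in normal form. Put $Y_k=W_k\cdots W_1-E$ and $G_k=\langle Y_kY_k^t\rangle$. Then $G_0=0_r\oplus I$, $\|G_k\|\lesssim1$, and $\|G_D\|\lesssim\epsilon^2$.

For a hidden layer $k$, the conditional mean of $J^tY_D$ given $W_1,\dots,W_k$ is $AJ^tY_k+(A-I)J^t$. Hence the necessary rows of $Y_k$ have mean square $\lesssim\epsilon^2$.

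Rotate the redundant units of each hidden layer to diagonalize the redundant block of $G_k$. Let $\epsilon^{2\alpha_u}$ be the point of $[\epsilon^2,1]$ nearest to $(G_k)_{uu}$. In every layer we then have

$$(G_k)_{uu}\lesssim t_u^2,\qquad \operatorname{diag}(t_u^2)\lesssim G_k+\epsilon^2I.\tag{13}$$

The second relation is an inequality of quadratic forms. It follows from $x_2^tG_kx_2\le2x^tG_kx+2x_1^tG_kx_1$, where $x_1$ and $x_2$ are the necessary and redundant parts of $x$.

Now $Y_k=W_kY_{k-1}+(W_k-E)E$, and the normal form gives $\langle Y_{k-1}\rangle J=0$. By independence the cross term vanishes, so

$$(G_k)_{uu}=\langle W_kG_{k-1}W_k^t\rangle_{uu}+\sum_{v\text{ necessary}}\langle(W_k-E)_{uv}^2\rangle .$$

Together with Eq.(13), $\epsilon\le t_u$, and $\langle\|W_k\|^2\rangle\lesssim1$, this yields $\langle(W_k-E)_{uv}^2\rangle\lesssim\omega_{uv}^2$ for all $u,v$. Chebyshev's inequality completes the proof. (Q.E.D.)

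### A.3 Proof of Lemma 2

By Section A.1, we may assume that the point lies in $\mathcal B_\alpha$ and is in normal form. The matrices $R_k$ are small for every type, so only the redundant units matter. Divide the $Z_k$ by a power of $\log n$ so that $|(Z_k)_{uv}|\le\omega_{uv}$.

Fix $G_0=I$ and $G_D=\epsilon^2I$. For positive definite matrices $G_k$ of size $d_k-r$, define

$$\begin{aligned}\Psi={}&\sum_{k=1}^D\Big[\log\det(I+G_k^{-1}\otimes G_{k-1})+\operatorname{tr}(G_k^{-1}Z_kG_{k-1}Z_k^t)\Big]\\&+\sum_{k=1}^{D-1}\Big[\operatorname{tr}G_k+\epsilon^2\operatorname{tr}G_k^{-1}+\eta\log\det G_k\Big].\end{aligned}$$

At $G_k=\operatorname{diag}(s_u^2)$ we have $\Psi=\Phi_0(\alpha)\log n+O(1)$. The terms of the first sum are non-negative. An eigenvalue $\gamma$ contributes at least $\gamma+\epsilon^2/(2\gamma)-1$ to the second sum. Thus $\Psi$ has a minimizer.

Rotate the hidden redundant units so that the minimizer is diagonal, with entries $\gamma_u$. Since its value is $O(\log n)$,

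$$\epsilon^2\lesssim\gamma_u\lesssim1,\qquad|(Z_k)_{uv}|\lesssim\min\big(1,\sqrt{\gamma_u/\gamma_v}\big).$$

Let $\epsilon^{2\alpha'_u}$ be the point of $[\epsilon^2,1]$ nearest to $\gamma_u$. Our point then lies in a cell of type $\alpha'$. Comparing the two values of $\Psi$ gives $\Phi(\alpha')\le\Phi(\alpha)+O(\delta)$.

It remains to check admissibility. Put $\hat Z_k=G_k^{-1/2}Z_kG_{k-1}^{1/2}$. For a unit vector $x$, differentiate $\Psi$ along $G_k^{1/2}(I+\sigma xx^t)G_k^{1/2}$ at $\sigma=0$. This gives

$$\sum_{u\in k}\theta_ux_u^2=\|\hat Z_k^tx\|^2-\|\hat Z_{k+1}x\|^2,\tag{14}$$

where

$$\theta_u=\sum_{v\in k+1}\frac{\gamma_u}{\gamma_u+\gamma_v}-\sum_{v\in k-1}\frac{\gamma_v}{\gamma_u+\gamma_v}+\gamma_u-\frac{\epsilon^2}{\gamma_u}+\eta .$$

Take $\tau$ such that $n^{-\tau}$ differs by a factor of at least $\log n$ from $1$, from $\epsilon^2$, and from every $\gamma_u$. This excludes a set of length $O(\delta)$. Call $u$ *large* if $\gamma_u>n^{-\tau}$, and *small* otherwise. Layer $k$ has $f_k$ large units and $g_k$ small units, where $f=f(\tau)$. Any entry of a matrix $\hat Z_k$ in a large row and a small column is $O(\eta)$.

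Equation (5) can fail in two ways.

1. Suppose $f_{k-1}\le g_{k+1}$ and $f_k>f_{k-1}$. Every large $u\in k$ has $\theta_u\ge g_{k+1}-f_{k-1}+\eta-O(\eta^2)\ge\eta/2$. By counting dimensions, there is a unit vector $x$ supported on the large units such that $\hat Z_k^tx$ vanishes on the large units of layer $k-1$. Then Eq.(14) gives $\eta/2\le O(\eta^2)$, a contradiction.

2. Suppose $f_{k-1}>g_{k+1}$ and $g_k>g_{k+1}$. Every small $u\in k$ has $\theta_u\le g_{k+1}-f_{k-1}+O(\eta)\le-1/2$. Choose a unit vector $x$ supported on the small units such that $\hat Z_{k+1}x$ vanishes on the small units of layer $k+1$. Then Eq.(14) gives $-1/2\ge-O(\eta^2)$, again a contradiction. (Q.E.D.)

## B Proofs of Lemmas 4 and 5

Both proofs use the following consequence of Eq.(5).

**Lemma 6** *Let $f\le f'$ be admissible. There are no $1\le i\le j\le D-1$ such that $f_{i-1}<f_i$, $g'_{j+1}<g'_j$, and*

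$$f_{i-1}<f'_k,\qquad g'_{j+1}<g_k\qquad(i\le k\le j).$$

(Proof) Otherwise

$$g_{i+1}<f_{i-1}\le f'_{j-1}\le g'_{j+1}\le g_{i+1}.$$

The first and third inequalities follow from Eq.(5). The second and fourth follow from the displayed hypothesis when $i<j$, and from $f\le f'$ when $i=j$. (Q.E.D.)

### B.1 Proof of Lemma 4

Take any profile $f$ and positive integers $a,b$. Mark layer $k$ with

- $+$ if $f_k\ge a$ and $g_k<b$,
- $-$ if $f_k<a$ and $g_k\ge b$,
- $\bullet$ if $f_k\ge a$ and $g_k\ge b$,
- $\circ$ otherwise.

Layers $0$ and $D$ are never marked $\bullet$. A *pattern* is a run of consecutive layers marked $+\bullet\cdots\bullet-$, possibly with no $\bullet$. Let $\Xi(f)$ be the number of patterns, summed over all $(a,b)$. We establish three properties.

**(i) If $f$ is admissible, then $\Xi=\Phi_0-\Gamma_0$.**

For each $(a,b)$, the contribution to $\Phi_0$ is the number of $k$ with $f_{k-1}\ge a$ and $g_k\ge b$. The contribution to $\Gamma_0$ is the number of marks $\bullet$.

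Consider two successive layers among those not marked $\bullet$. If they are adjacent, their contribution to $\Phi_0-\Gamma_0$ is the indicator of a pattern. Otherwise the stretch between them contributes

$$\mathbf 1[\text{left mark is }+]+\mathbf 1[\text{right mark is }-]-1.$$

This is again the indicator of a pattern unless both indicators vanish. Lemma 6 with $f'=f$ excludes that case.

**(ii) If $f_k>f_{k-1}$, lowering $f_k$ by one does not increase $\Xi$. If $g_k>g_{k+1}$, neither does raising $f_k$ by one.**

Consider a pattern present after lowering $f_k$. If it avoids layer $k$ or starts there, it was present before. Otherwise $a\le f_{k-1}\le f_k-1$, so layer $k$ is now marked $\bullet$ and was marked $\bullet$ or $+$. In every case an old pattern ends at the same layer. A pattern is determined by its last layer, so the count does not increase.

The second statement follows by reversing the layers and exchanging $f$ with $g$.

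**(iii) Both $\Phi$ and $\Xi$ are submodular.**

That is, replacing $f,f'$ by their coordinatewise minimum and maximum does not increase the sum of the two values. For $\Phi$, this is clear from its cross terms $-f_{k-1}f_k$.

For fixed $(a,b)$, the number of patterns is the minimum of $\sum_kz_{k-1}(1-y_k)$ over $y_k,z_k\in\{0,1\}$ subject to

$$z_k\ge\mathbf 1[\text{mark }k\text{ is }+],\qquad y_k\le\mathbf 1[\text{mark }k\text{ is not }-],\qquad y_k=z_k\ \text{ if }a+b\le d_k-r.$$

Indeed, the mark $\bullet$ occurs only where the last constraint applies, and the mark $\circ$ only where it does not. Each pattern forces a cost of one, and every other stretch can be given cost zero.

Both indicators are non-decreasing functions of $f_k$. The feasible triples $(f,y,z)$ are therefore closed under coordinatewise minimum and maximum. The objective is submodular, so its minimum over $(y,z)$ is submodular in $f$.

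Now let $\pi$ attain Eq.(7), and write $|f|=\sum_kf_k$. Consider all distributions on profiles, admissible or not, whose averages of $\Phi$ and $\Xi$ do not exceed those of $\pi$. In this compact set, first minimize $\langle\Phi\rangle$, then minimize $\langle|f|\rangle$, and then maximize $\langle|f|^2\rangle$. Call the result $\pi'$.

Suppose a profile in the support of $\pi'$ violates Eq.(5) at layer $k$. If $f_{k-1}\le g_{k+1}$, lowering $f_k$ reduces $|f|$ and changes $\Phi$ by $f_{k-1}-g_{k+1}\le0$. If $f_{k-1}>g_{k+1}$, raising $f_k$ strictly reduces $\Phi$. By (ii), either move contradicts the choice of $\pi'$.

Suppose two profiles in the support are incomparable. Move equal masses from them to their minimum and maximum. This preserves $\langle|f|\rangle$ and increases $\langle|f|^2\rangle$, which by (iii) is again a contradiction.

Thus $\pi'$ is supported on a chain of admissible profiles. By (i), it attains Eq.(7). (Q.E.D.)

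### B.2 Proof of Lemma 5

Let $f^1\le\dots\le f^m$ be the distinct profiles $f(\tau)$. Give each redundant unit a *level* in $\{0,\dots,m\}$, ordered as the exponents are, so that $f^p_k$ counts the units of level less than $p$.

Let $C_k$ be a matrix between the redundant units of layers $k-1$ and $k$. Its entry $(u,v)$ is zero if $\alpha_u<\alpha_v$ and is free otherwise. Regard the free entries as edges $v\to u$ of a layered graph. Fix generic values, so that every submatrix of every consecutive product has the largest rank that this zero structure allows.

That rank equals the least size of a *cut*, a set of units meeting all paths from the chosen columns to the chosen rows. A cut bounds the rank by expressing the matrix as a sum of rank-one terms. Menger's theorem supplies equally many disjoint paths, and setting their edges to one and all other edges to zero attains the bound.

**Step 1.** *Let $1\le i\le j\le D-1$. Suppose that a row vector $\varphi$, supported on levels less than $p$, satisfies $\varphi C_j\cdots C_{i+1}\ne0$ and $\varphi C_j\cdots C_i=0$. Then some $1\le p'\le p$ satisfies*

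$$f^{p'}_{i-1}<f^{p'}_i,\qquad f^{p'}_{i-1}<f^p_k\quad(i\le k\le j).$$

Delete all units of level at least $p$, which does not affect the hypothesis. The rank from layer $i-1$ to layer $j$ is then strictly less than the rank from layer $i$ to layer $j$. Take a least cut for the former. Let $p'$ be the lowest level of an uncut unit of layer $i-1$, or $p$ if there is none.

Replace the cut units of layer $i-1$ by the units of layer $i$ of level less than $p'$. The result is a cut from $i$ to $j$, because a path avoiding it would extend backward to an uncut unit. It must be larger than the original cut, so $p'\ge1$ and $f^{p'}_i>f^{p'}_{i-1}$. Finally, $f^{p'}_{i-1}$ is at most the smaller rank, while $f^p_k$ is at least the larger rank.

Transposing and reversing the layers and the levels gives the dual statement. *Suppose that a column vector $y$, supported on levels at least $p$, satisfies $C_j\cdots C_{i+1}y\ne0$ and $C_{j+1}\cdots C_{i+1}y=0$. Then some $p\le p'\le m$ satisfies $g^{p'}_{j+1}<g^{p'}_j$ and $g^{p'}_{j+1}<g^p_k$ for $i\le k\le j$.*

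**Step 2.** *Suppose that $\zeta_0=0$, $\zeta_D=0$, $\zeta_kC_k=C_k\zeta_{k-1}$ for all $k$, and $(\zeta_k)_{uv}=0$ unless $\alpha_u>\alpha_v$. Then $\zeta=0$.*

Otherwise, let $i$ be the first layer with $\zeta_i\ne0$, and let $j$ be the last layer for which

$$\Theta=C_j\cdots C_{i+1}\zeta_i=\zeta_jC_j\cdots C_{i+1}$$

is nonzero. Then $1\le i\le j\le D-1$, $\Theta C_i=0$, and $C_{j+1}\Theta=0$.

Let $u$ be a nonzero row of $\Theta$ of the lowest level $b$, and let $v$ be a nonzero column of the highest level $a$. Since $\Theta$ strictly raises levels, $b\ge1$ and $a\le m-1$.

Apply Step 1 with both layers equal to $i$ to a nonzero row of $\Theta$. It shows that the least $p_0$ with $f^{p_0}_{i-1}<f^{p_0}_i$ exists and that $p_0\le a+1$. Dually, the greatest $p_1$ with $g^{p_1}_{j+1}<g^{p_1}_j$ exists, and $p_1\ge b$.

Row $u$ of $\zeta_j$ is supported on levels less than $b\le p_1$. Step 1 applied to this row gives $p_0\le p_1$ and $f^{p_0}_{i-1}<f^{p_1}_k$ for $i\le k\le j$. Column $v$ of $\zeta_i$ is supported on levels at least $a+1\ge p_0$. The dual statement applied to this column gives $g^{p_1}_{j+1}<g^{p_0}_k$ for the same $k$. This contradicts Lemma 6 for $f^{p_0}\le f^{p_1}$.

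**Step 3.** Put $\tilde C_k=I_r\oplus C_k$. Consider families $\zeta$ on all units, with $\zeta_0=0$ and $\zeta_D=0$, that are supported on the entries with $t_u<s_v$. On this space, the linear map

$$\zeta\mapsto(\zeta_k\tilde C_k-\tilde C_k\zeta_{k-1})_{k=1}^D\tag{15}$$

is injective. For an element of its kernel, the necessary columns vanish by induction from $\zeta_0=0$, and the necessary rows vanish by induction from $\zeta_D=0$. Step 2 handles the remaining block. Neither the space nor the map depends on $n$.

Define $W_k^0=\operatorname{diag}(s)\,\tilde C_k\operatorname{diag}(s)^{-1}$, where each diagonal matrix refers to the appropriate layer. Then $(W_k^0-E)_{uv}=O(\omega_{uv})$. For $w\in\mathcal B^0$, both $\operatorname{diag}(s)^{-1}W_k\operatorname{diag}(s)$ and $\operatorname{diag}(t)^{-1}W_k\operatorname{diag}(t)$ equal $\tilde C_k+O(\beta)$.

Suppose that $Sw=w'$ with $w,w'\in\mathcal B^0$ and $\|S_k\|=O(1)$. Then

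$$(S_k-I)W_k-W_k'(S_{k-1}-I)=W_k'-W_k .$$

In terms of $\zeta_k=\operatorname{diag}(t)^{-1}(S_k-I)\operatorname{diag}(s)$, this gives

$$\zeta_k\tilde C_k-\tilde C_k\zeta_{k-1}=O\big(\beta(1+\|\zeta\|)\big).$$

The entries of $\zeta$ with $t_u\ge s_v$ are $O(1)$. For a small constant $\beta$, the injectivity of Eq.(15) therefore gives $\zeta=O(1)$, and hence

$$(S_k-I)_{uv}=O(\omega_{uv}).\tag{16}$$

By Eq.(10), these $S$ form a set of volume $O(\epsilon^{\Gamma(\alpha)})$. Choose transforms one after another from a fixed compact neighborhood of the identity, keeping the images of $\mathcal B^0$ disjoint. Each choice excludes a volume $O(\epsilon^{\Gamma(\alpha)})$, so we can make at least a constant times $\epsilon^{-\Gamma(\alpha)}$ choices. (Q.E.D.)

## C Proof of Theorem 2

By transposition in Eq.(8), we may assume that the widths are $(L,H,l)$ with $L\ge l$.

**Lower bound.** As in Section 5.3, assume $\langle V\rangle_\rho=O(\log n)$. Consider first a component with $\langle V\rangle\le(\log n)^2$.

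Let $w'$ consist of $W_2$ and the first $l$ columns of $W_1$. It is the parameter of a network of widths $(l,H,l)$, whose function in Eq.(8) we denote by $V'\le V$. The marginal of $w'$ is log-concave. Let $\mathcal E=\{\mu+\Sigma^{1/2}z:\|z\|\le1\}$, where $\mu$ and $\Sigma$ are its mean and covariance. Then $h(w')\le\log\operatorname{vol}\mathcal E+O(1)$.

A log-concave density with mean zero and identity covariance is bounded below, on the ball of radius $1/9$ about the origin, by a positive constant depending only on the dimension [Lovász and Vempala, 2007, Theorem 5.14]. All norms on polynomials of degree at most four are equivalent. Since $V'\ge0$, it follows that $V'\lesssim1$ throughout $\mathcal E$.

Bring $\mu$ to normal form. Let $(a,b)$ be a displacement of the two weight matrices within $\mathcal E$, divided into necessary and redundant blocks. By the symmetry of $\mathcal E$, the linear and quadratic parts of the change of the product are each $\lesssim\epsilon$. We use three groups of coordinates.

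1. The $r(2l-r)$ entries of $a_{11}+b_{11}$, $a_{12}+b_{12}Z_1$, and $b_{21}+Z_2a_{21}$ are $\lesssim\epsilon$. They replace $b_{11}$, $a_{12}$, and $b_{21}$ with unit Jacobian.
2. Where the first group vanishes, $\operatorname{tr}(ba)_{11}=-\operatorname{tr}a_{11}^2+\operatorname{tr}(b_{12}a_{21})$. This is a nondegenerate quadratic form in $(a_{11},a_{21},b_{12})$.
3. Where both groups vanish, $\operatorname{tr}(ba)=\operatorname{tr}(b_{22}a_{22})$. This is nondegenerate in the remaining coordinates.

If a fixed nondegenerate quadratic form on $\mathbb R^m$ is $\lesssim\epsilon$ in absolute value on a centered ellipsoid, taking determinants shows that the ellipsoid has volume $\lesssim\epsilon^{m/2}$. Up to a constant, the volume of an ellipsoid is that of a projection times that of the complementary central section. The total dimension is $2lH$, so

$$\operatorname{vol}\mathcal E\lesssim\epsilon^{\,lH+r(2l-r)/2}=\epsilon^{\,l(H+r)-r^2/2}.$$

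Put $\psi(w)=\frac12\log\det(I+nW_2^tW_2)\ge0$. Each of the other $L-l$ columns $z$ of $W_1$ satisfies $\langle z^t(I+nW_2^tW_2)z\rangle\lesssim1$. Its entropy given $w'$ is therefore at most $-\langle\psi\rangle+O(\log\log n)$. The entropy of the component is thus at most

$$-\tfrac12\big[l(H+r)-r^2/2\big]\log n-(L-l)\langle\psi\rangle+O(\log\log n).\tag{17}$$

Next, take any point $w$ with $V(w)\lesssim1$ and bring it to normal form. Rotate the hidden redundant units to the right singular vectors of $Z_2$, with singular values $\sigma_v\ge0$. Let $\epsilon^{\alpha_v}$ be the point of $[\epsilon,1]$ nearest to $\epsilon/\sigma_v$, with $\alpha_v=0$ if $\sigma_v=0$. Since $\|Z_2Z_1\|\lesssim\epsilon$, the point lies in a cell of type $\alpha$. Moreover,

$$\Phi(\alpha)=l(H+r)+(L-l)\Big(r+\sum_v\alpha_v\Big),\qquad\psi(w)=\tfrac12\Big(r+\sum_v\alpha_v\Big)\log n+O(\log\log n).\tag{18}$$

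Let $\mathcal G$ be the event that both $V(w)$ and the average of $V$ over the drawn component are at most $(\log n)^2$. Again $\Pr(\mathcal G^c)=O(\eta)$. On $\mathcal G$, apply Lemma 2 to the cell just constructed.

Average Eq.(17) over the components, using Eq.(9) for those to which it does not apply. By Eq.(18) and $\psi\ge0$, we obtain Eq.(11) with $\log K$ replaced by $\log K+\frac{r^2}4\log n$. Equation (12) is unchanged. The lower bound follows as in Section 5.3.

**Upper bound.** Take the Gaussian of Section 5.4 for the exponent $\kappa+r^2/4$. Add $(X\oplus0,\,-X\oplus0)$ to $(W_1,W_2)$, where $X$ is an independent $r\times r$ matrix with independent centered normal entries of standard deviation $\eta\sqrt\epsilon$. The product changes by $O(\epsilon)$ in root mean square, so $\langle V\rangle=O(1)$ still holds. The entropy increases by $\frac{r^2}4\log n+O(1)$.

Put $S_X=(I_r+X)\oplus I$. Since $(I-X)(I+X)=I-X^2$, the new parameter lies with probability $1-O(\eta^2)$ in

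$$\mathcal B^1=\bigcup_{\|X\|\le\sqrt\epsilon}S_X\mathcal B^0 .$$

If $S$ is bounded and $S\mathcal B^1$ meets $\mathcal B^1$, then Eq.(16) holds for some $S_{X'}^{-1}SS_X$. Hence it also holds for $S$, except that the necessary $r\times r$ block of $S-I$ is $O(\sqrt\epsilon)$ instead of $O(\epsilon)$. There are thus at least a constant times $\epsilon^{-\Gamma(\alpha)+r^2/2}$ disjoint images of $\mathcal B^1$.

Mixing as in Section 5.4 gives the coefficient

$$\tfrac12\Big[\Phi(\alpha)-\tfrac{r^2}2-\min\big\{2\kappa,\ \Gamma(\alpha)-\tfrac{r^2}2\big\}\Big]=\lambda(\kappa+r^2/4).$$

(Q.E.D.)
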